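# False limits in minimum-energy control with convex constraints

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Let $\mathcal S$ be a closed affine subspace and $\mathcal C$ a closed convex subset of a Hilbert space. Seidman showed that the point of least norm in $\mathcal S\cap\mathcal C$ is a limit of projections onto $\mathcal C$ of unconstrained optima. We ask which *other* points of $\mathcal S\cap\mathcal C$ are such limits. For separable spaces we determine exactly which sets of limits can occur. We also consider nonnegative boundary control of the heat equation on an interval, with even data. If some even admissible control is, near the final time $T$, a positive power of $T-t$ times a smooth positive function, then there are non-optimal limits of every energy above the minimum. Each is the positive part of the normal derivative of an adjoint solution.

## 1 INTRODUCTION

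Consider the problem of steering the heat equation

$$u_t=\Delta u\ \text{ on }\mathcal Q=(0,T)\times\Omega,\qquad u=\varphi\ \text{ on }\Sigma=(0,T)\times\partial\Omega \tag{1.1}$$

from $u(0)=\omega_0$ to $u(T)=\omega_T$ by a control $\varphi\ge0$ of least energy $\mathcal J(\varphi)=\|\varphi\|^2_{L^2(\Sigma)}$. The controls reaching the target form a translate $\mathcal S$ of a closed subspace $\mathcal N$ of $\mathcal H=L^2(\Sigma)$. The nonnegative controls form a closed convex set $\mathcal C$. We call the elements of $\mathcal S\cap\mathcal C$ *admissible*, assume that there are some, and write $\bar\varphi$ for the one of least norm.

Seidman [9] studied this configuration in an arbitrary real Hilbert space. Let $\mathbf P(\cdot;\mathcal C)$ be the nearest point projection, which for (1.1) is $\chi\mapsto\chi_+$. By [9, Theorem 4.1], an element of $\mathbf P(\mathcal N^\perp;\mathcal C)$ lying in $\mathcal S$ must be $\bar\varphi$, and in every case

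$$\bar\varphi\in\mathcal G:=\mathcal S\cap\overline{\mathbf P(\mathcal N^\perp;\mathcal C)}. \tag{1.2}$$

He also gave a cone in $\mathbb R^3$ for which $\mathcal G$ is a ray.

Our question is: *what else does $\mathcal G$ contain?* We call its points other than $\bar\varphi$ *false limits*. A false limit reaches the target exactly and is a strong limit of controls that are optimal for nearby targets, yet it is not optimal.

We give two answers. In Section 2 we show that false limits occur for (1.1) itself. For example, take

$$\Omega=(-1,1),\qquad \omega_0=1+2T-x^2,\qquad \omega_T=1-x^2. \tag{1.3}$$

Then $\mathcal G$ contains a continuous curve which starts at $\bar\varphi$ and along which the energy tends to infinity. In Section 3 we characterize the sets that occur as $\mathcal G$ for some closed convex $\mathcal C$ in a separable space. Section 4 shows that a positivity constraint produces no false limits when the state space is finite dimensional.

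The closest earlier work we know, besides [9], concerns maximum-entropy inference. Weis and Knauf [11] found the analogous phenomenon on a cone. Weis [10] proved, for compact sets in finite dimensions, that continuity of the optimizer is equivalent to openness of the constraint map at the optimum. That decides whether false limits are present, but not what set they form. Conditions under which the closure in (1.2) can be omitted are studied in [4]. Controllability and minimal times for (1.1) with $\varphi\ge0$ are studied in [6], [7]. We know of no earlier classification of the sets $\mathcal G$, and of no earlier example of a false limit for (1.1).

## 2 EXAMPLE

Let $\Omega=(-1,1)$. An *even* control has the same value at both endpoints, and we regard it as one function of $s=T-t$.

**Theorem 2.1** *Let $\omega_0,\omega_T$ be even. Suppose that some even admissible control has the form $\psi(s)=s^q\psi_0(s)$ for small $s$, where $q>0$, $\psi_0$ is $C^\infty$ up to $s=0$, and $\psi_0(0)>0$. Then there is a norm-continuous curve $\tau\mapsto\varphi_\tau\in\mathcal G$, $0\le\tau<\infty$, with*

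$$\varphi_0=\bar\varphi,\qquad \varphi_\tau\ne\bar\varphi\ \ (\tau>0),\qquad \mathcal J(\varphi_\tau)\to\infty\ \ (\tau\to\infty).$$

*Each $\varphi_\tau$ equals $(\partial w/\partial n)_+$ for some $w$, smooth for $t<T$, with $-w_t=w_{xx}$ on $\mathcal Q$ and $w=0$ on $\Sigma$.*

Thus $\varphi_\tau$ meets every hypothesis of the sufficient condition [9, Theorem 2.1] except square integrability of the negative part of $\partial w/\partial n$.

We will construct a normal derivative $Y\ge0$ behaving like $s^{-q-3}(1-\cos(1/2s+\text{const}))$, with $\int Y\bar\varphi=\infty$. We will also construct admissible trains of narrow pulses, placed near the minima of $Y$, with $\int Y\varphi<\infty$. The false limits are the minimizers of $\frac12\|\varphi\|^2+\tau\int Y\varphi$.

**Notation and tools.** By uniqueness $\bar\varphi$ is even, and from now on all controls are even. We extend them by zero for $s>T$ and use the norm of $L^2(0,\infty)$, so $\mathcal J=2\|\cdot\|^2$. Put

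$$\xi_k=(k+\tfrac12)\pi,\qquad \lambda_k=\xi_k^2\quad(k\ge0),\qquad \hat f(\lambda)=\int_0^\infty f(s)e^{-\lambda s}ds.$$

Write $f\sim g$ if $\hat f(\lambda_k)=\hat g(\lambda_k)$ for all $k$. Green's formula with $e^{-\lambda_ks}\cos\xi_kx$ shows that a control $\varphi\ge0$ is admissible exactly when $\varphi\sim\psi$. It also shows that the real span $\mathcal E$ of the functions $e^{-\lambda_ks}$, restricted to $(0,T)$, lies in $\mathcal N^\perp$. Every admissible $\varphi$ satisfies

$$\hat\varphi(\lambda_k)=\hat\psi(\lambda_k)\ge c\lambda_k^{-q-1}. \tag{2.1}$$

A *flux* is a real series $\sum a_ke^{-\lambda_ks}$ converging absolutely for every $s>0$. Every flux is the normal derivative of a function $w$ as in the theorem, and derivatives of fluxes are fluxes.

We use the Remez inequality of Borwein and Erdélyi [2]. Suppose $0=m_0<m_1<\cdots$, $\sum_{k\ge1}1/m_k<\infty$, and $a>0$. Then there is $C$ such that $\sup_{[0,\varrho]}|p|\le C\sup_A|p|$ for all $p\in\operatorname{span}\{x^{m_k}\}$ and all $A\subset[\varrho,1]$ of measure at least $a$.

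Given $E\subset(0,\delta)$ of positive measure, apply this with $x=e^{-s}$ and $m_k=\lambda_k-\lambda_0$, on the part of $E$ where $|\chi|$ is at most twice its mean. We obtain

$$\sup_{s\ge\delta}e^{\lambda_0s}|\chi(s)|\le C_E\int_E|\chi|\qquad(\chi\in\mathcal E). \tag{2.2}$$

By Hahn–Banach, if $f$ is supported in $[\delta,\infty)$, there is then $f^E$ vanishing outside $E$ with

$$f^E\sim f,\qquad \|f^E\|_\infty\le C_E\int e^{-\lambda_0s}|f|. \tag{2.3}$$

We refer to replacing $f$ by $f^E$ as *moving $f$ into $E$*.

We also use the classical biorthogonal family (cf. [5]). The function $B(p)=\cos\sqrt p/\cosh\sqrt p$ is the Blaschke product of the right half-plane with zeros $\lambda_k$. Define $g_k\in L^2(0,\infty)$ by $\hat g_k(p)=B(p)/(\lambda_k-p)$, and set $b_k=2(-1)^k\xi_k\cosh\xi_k$. Since $B'(\lambda_k)=-1/b_k$ and $|B|=1$ on the imaginary axis, we have, for finite sums,

$$\hat g_k(\lambda_j)=\delta_{jk}/b_k,\qquad \Big\|\sum a_kg_k\Big\|=\Big\|\sum a_ke^{-\lambda_ks}\Big\|. \tag{2.4}$$

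**Lemma 2.2** *Let $\mathcal K$ be the closure in $L^2(0,T)$ of $\{\chi_+:\chi\in\mathcal E\}$.*

(i) *If $\chi$ is a flux and $\chi_+\in L^2(0,T)$, then $\chi_+\in\mathcal K$.*

(ii) *Every admissible $\varphi\in\mathcal K$ is the positive part of a flux.*

PROOF: (i) Given $d>0$, choose a partial sum $p$ of $\chi$ with $|p-\chi|\le d$ on $[d,T]$. As $k\to\infty$, the functions $(p-e^{-\lambda_k(s-d)})_+$ converge boundedly a.e. to $p_+1_{s>d}$. Now let $d\to0$.

(ii) Let $(\chi_n)_+\to\varphi$ a.e., with $\chi_n\in\mathcal E$. By (2.1), $\varphi$ is not a.e. zero on any interval $(0,d)$. By Egorov's theorem, $\chi_n$ converges uniformly on a subset of $(0,d)$ of positive measure. By (2.2), it converges in $L^2(d,\infty)$.

Applying (2.4) to $\chi_n(\cdot+d)$, we see that the $k$-th coefficient of $\chi_n$ converges and is bounded by $C_de^{\xi_k+\lambda_kd}$. Since $d$ is arbitrary, $\chi_n$ converges pointwise to a flux, whose positive part is $\varphi$. □

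Fix $0<\eta<\min(1,4q)$ and put

$$\alpha=e^{i\pi/4},\quad \beta=q+\tfrac12,\quad \vartheta(s)=\frac1{2s}+\frac{\pi\beta}4,\quad \tilde\psi=(1-s^3)\psi,\quad D=s\frac d{ds}.$$

We take $\delta<\min(1,T)$ small enough that $\psi$ has the stated form and is positive and increasing on $(0,\delta]$. On a bounded interval, $f\in S^a$ means that $|D^jf|\le C_js^a$ for all $j\ge0$. A function is *flat* if it belongs to every $S^a$.

A *null pair* $(F,n)$ consists of a complex function $F$ on $(0,\delta]$ and a real continuous function $n$ on $[0,\infty)$, of polynomial growth, such that

$$n\sim0,\qquad n=2\tilde\psi\operatorname{Re}(Fe^{i\vartheta})\ \text{ on }(0,\delta].$$

Null pairs form a real vector space. We obtain them from complex translates of the heat kernel, a classical source of null solutions (cf. [8]).

**Lemma 2.3** *For small $\delta$ there are a real number $\kappa$, a function $F_0$, and null pairs $(F_*,n_*)$ and $(F_R,n_R)$, $R\ge1$, with the following properties.*

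(a) *$F_0=1+i\kappa s+O(s^2|\log s|)$ and $|F_0|=1+o(s^{2+\eta})$.*

(b) *With $\rho=\min(1,Rs)$, and uniformly in $R$,*

$$1-|F_R|\asymp\rho^{2+\eta},\qquad |D^jF_R|\le C_j\rho\quad(j\ge1). \tag{2.5}$$

(c) *For fixed $R$, $F_R=(1-iR^2s^2)F_0+O(s^{2+\eta})$.*

(d) *$|F_R|\le C(Rs)^{-1/2}$ on $(0,\delta]$, and $|n_R|\le CR^{-1/2}s^{q-1/2}$ on $(0,\infty)$.*

(e) *$F_*\in S^{2+\eta}$ and $F_*=(\alpha s)^{2+\eta}(1+O(s))$.*

PROOF: Set

$$W(z)=\frac{1+z^\eta}{1+z^\eta+z^2}.$$

The denominator has positive imaginary part for $0<\arg z\le\pi/2$. By symmetry and compactness it has no zeros in some sector $|\arg z|\le\phi_0$, with $\pi/2<\phi_0<\pi$. In that sector

$$|W|\le C\min(1,|z|^{-1/2}),\qquad |1-W|\le C\min(1,|z|^2).$$

At $z=\alpha r$, the squared modulus of the denominator exceeds that of the numerator by $2r^{2+\eta}\sin(\pi\eta/4)+r^4$. Hence

$$1-|W(\alpha r)|\asymp\min(1,r)^{2+\eta}. \tag{2.6}$$

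Let $h$ be holomorphic in the sector and real on the positive axis, with $\|h\|_a:=\sup|z|^{-a}|h(z)|<\infty$ for some $a>0$. Inverting the Laplace transform $h(1/p)$ gives

$$h(z)=\int_0^\infty\check h(y)e^{-y/z}dy\quad(\operatorname{Re}z>0),\qquad |(y\partial_y)^j\check h|\le C_j\|h\|_a\,y^{a-1},$$

with $\check h$ real. The bounds follow by integrating over two rays in the left half-plane joined by an arc of radius $1/y$. Define

$$v(x,s)=s^{-1/2}\operatorname{Re}\int_0^\infty\check h(y)\exp\frac{(x+i(1+\sqrt2\,y))^2}{4s}\,dy.$$

This function is even in $x$ and solves $-v_s=v_{xx}$. For $|x|\le1$ the exponential has modulus at most $e^{-y/(\sqrt2s)}$, so

$$|v|\le C\|h\|_a\,s^{a-1/2}. \tag{2.7}$$

If $a>1/2$, Green's formula therefore gives $n[h]:=v(1,\cdot)\sim0$. Moreover,

$$n[h]=s^{-1/2}\operatorname{Re}(e^{i/2s}\mathbf Ah),\qquad \mathbf Ah(s)=\int_0^\infty s\,\check h(sz)\,e^{-z/\alpha}e^{-sz^2/2}dz.$$

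So $n[h]$ forms a null pair with $F[h]:=\alpha^{-\beta}s^{-1/2}\mathbf Ah/(2\tilde\psi)$. Since $|D^j(e^{-sz^2/2}-1)|\le C_jsz^2$, we have, for any $a>0$,

$$\mathbf Ah\in S^a,\qquad \mathbf Ah(s)-h(\alpha s)\in S^{a+1}, \tag{2.8}$$

with bounds proportional to $\|h\|_a$. For $h=z^a$ we have $\check h=y^{a-1}/\Gamma(a)$, and $s^{-a}\mathbf Ah$ is smooth up to $0$.

Take $c_0=2\psi_0(0)$, real numbers $c_1,c_2$, and

$$h_0=z^\beta\,\frac{c_0+c_1z+c_2z^2\log z}{(1+z)^3},\qquad F_0=F[h_0].$$

By (2.8), $F_0-1\in S^1$. Expand the non-logarithmic part of $h_0$ in powers of $z$, and apply (2.8) to the logarithmic part with $a$ just below $\beta+2$. This gives

$$F_0=1+p_1s+\Big(p_2+i\frac{c_2}{c_0}\big(\log s+\tfrac{i\pi}4\big)\Big)s^2+o(s^{2+\eta}).$$

Here $p_1-\alpha c_1/c_0$ does not depend on $c_1,c_2$, and $p_2$ does not depend on $c_2$. Choose $c_1$ so that $p_1=i\kappa$ is imaginary. Then choose $c_2$ so that $\pi c_2/(2c_0)=|p_1|^2+2\operatorname{Re}p_2$. This proves (a).

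Let $(F_R,n_R)$ come from $h_R(z)=h_0(z)W(Rz)$. We have $\|h_R-h_0\|_{\beta+j}\le CR^j$ for $j=0,1,2$. The cases $j=0,1$, together with (2.8) and $s\le\rho$, give the derivative bounds in (b). Writing $W$ for $W(\alpha Rs)$, we have

$$\mathbf Ah_R-W\mathbf Ah_0=\big[\mathbf A(h_R-h_0)-(h_R-h_0)(\alpha s)\big]+(1-W)\big[\mathbf Ah_0-h_0(\alpha s)\big].$$

The cases $j=0,2$ thus give $F_R=WF_0+O(s\rho^2)$, uniformly in $R$. This proves (c). Since $s\rho^2\le s^{1-\eta}\rho^{2+\eta}$, the rest of (b) follows from (a) and (2.6) for small $\delta$ independent of $R$.

Part (d) follows from (2.7), (2.8) and $\|h_R\|_q\le CR^{-1/2}$. For (e), take $h=c_0z^{\beta+2+\eta}$. □

Call $U$ a *chirp* if, on $(0,2]$, it has the form $\operatorname{Re}(a_1e^{i/2s})+a_2+O(1)$ with $a_1,a_2\in S^{-M}$ for some $M$.

**Lemma 2.4** *The flux $b=\sum b_ke^{-\lambda_ks}$ and all its derivatives are chirps. There are fluxes $Y_\pm$, which are chirps and are nonnegative on $(0,T]$, such that as $s\to0$*

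$$Y_\pm=s^{-q-3}\big(|X|\mp\operatorname{Re}(Xe^{i\vartheta})\big)+O(1). \tag{2.9}$$

*Here $X$ is smooth up to $0$, with $X(0)=1$ and $\operatorname{Im}X'(0)=\kappa$.*

PROOF: Poisson summation gives

$$\Theta(x,s):=2\sum_{k\ge0}\cos(\xi_kx)e^{-\lambda_ks}=(\pi s)^{-1/2}\sum_{j\in\mathbb Z}(-1)^je^{-(x-2j)^2/4s}.$$

Putting $x=1+iy$, with $0\le y\le1$, we get

$$Z(y,s):=\sum_{k\ge0}(-1)^k\sinh(\xi_ky)e^{-\lambda_ks}=(\pi s)^{-1/2}e^{(y^2-1)/4s}\sin\frac y{2s}+\text{flat}.$$

The remainder and its $y$-derivative are flat uniformly in $y$. Since $b=2Z_y(1,\cdot)$, the first assertion follows.

For $\gamma>0$, the flux $\int_0^1y^{\gamma-1}Z(1-y,s)\,dy$ equals, up to a flat term,

$$(\pi s)^{-1/2}(2s)^\gamma\operatorname{Im}\Big[e^{i/2s}\int_0^{1/2s}z^{\gamma-1}e^{-(1+i)z+sz^2}dz\Big].$$

Here $sz^2\le z/2$, so the integral is smooth up to $s=0$, with value $\Gamma(\gamma)(1+i)^{-\gamma}$ there. Normalizing, we obtain a flux

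$$Z_\gamma=s^{\gamma-1/2}\operatorname{Im}\big[\alpha^{-\gamma}e^{i/2s}x_\gamma(s)\big]+\text{flat},\qquad x_\gamma\text{ smooth},\quad x_\gamma(0)=1.$$

The flux $-2Z_\gamma'$ has this form with $\gamma-2$ in place of $\gamma$. So such fluxes exist for every real $\gamma$. For $\gamma=-\beta-2$ and real $c$,

$$Z_\gamma+cZ_{\gamma+1}=s^{-q-3}\operatorname{Re}(Xe^{i\vartheta})+\text{flat},\qquad X=x_\gamma+c\,\alpha^{-1}s\,x_{\gamma+1}.$$

Choose $c$ so that $\operatorname{Im}X'(0)=\kappa$.

Every real power of $s$ is also a flux, up to a flat term. Indeed, for $a>0$ the flux $\int_0^1x^{2a}\Theta\,dx$ is a positive multiple of $s^a$ plus a flat term, and $\int_0^1\Theta\log x\,dx=\frac12\log s+\text{const}+\text{flat}$. Differentiation gives the remaining powers. By Taylor's formula, $s^{-q-3}|X|$ is therefore a flux plus $O(1)$ near $0$. This gives (2.9), and adding a multiple of $e^{-\lambda_0s}$ makes $Y_\pm\ge0$ on $(0,T]$. □

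If both integrals $\int Y_\pm\bar\varphi$ were finite, then $\int s^{-q-3}\bar\varphi$ would be finite. This would give $\hat{\bar\varphi}(\lambda)=O(\lambda^{-q-3})$, contrary to (2.1). Let $Y$ be one of $Y_\pm$ for which the integral is infinite. If $Y=Y_-$, add $\pi$ to $\vartheta$ and change the sign of $n$ in every null pair. Thus we may assume the upper sign in (2.9). Set

$$\Lambda(f)=\int_0^\infty Yf.$$

Then $\Lambda(\bar\varphi)=\infty$, and (2.9) shows directly that $\Lambda(\psi)=\infty$. Moving a function into a set bounded away from $0$ does not change $\Lambda$, since the series for $Y$ can then be integrated termwise.

We now build the pulses. Let $(F,n)$ be a null pair satisfying the bounds (2.5) for some function $\rho$ with $s\le\rho\le1$. Put

$$K=\sum_{k\in\mathbb Z}K_k\,e^{ik\vartheta},\qquad K_k=F^{(k^2+k)/2}\,\bar F^{(k^2-k)/2}.$$

This is the heat kernel of the circle, at time $-\log|F|$ and position $\vartheta+\arg F$ (and $K=1$ where $F=0$). Hence

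$$0<K\le C(1-|F|)^{-1/2}\le Cs^{-1-\eta/2}. \tag{2.10}$$

Let $\zeta$ be a smooth cutoff equal to $1$ on $(0,\delta/2]$ and to $0$ on $[3\delta/4,\infty)$, and let

$$e=\zeta\tilde\psi\sum_{|k|\ge2}K_ke^{ik\vartheta}.$$

Take a smooth nonnegative partition of unity $\theta_d(s)=\theta(s/d)$, $d\in2^{\mathbb Z}$, with $\theta_d$ supported in $[d,4d]$. Fix an integer $N\ge q+4$.

**Lemma 2.5** *The following hold, with constants in* (i) *and* (ii) *that depend on $F$ only through the constants in (2.5).*

(i) *$\int_0^d(\tilde\psi K)^2\le Cd^{2q-\eta/2}$ for $d\le\delta$.*

(ii) *For each chirp $U$, $\big|\int\theta_d(s)e(s)U(s+r)\,ds\big|\le C_Ud$ for $0\le r\le1$.*

(iii) *There is $\ell\sim e$ with $|\ell|\le\varepsilon s^{N-1/2}$ on $(0,\infty)$, for some finite $\varepsilon$. For $F=F_R$ we have $\varepsilon\to0$ as $R\to\infty$.*

(iv) *The function $\Phi:=\psi+n+e-\ell$ satisfies $\Phi\sim\psi$ and*

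$$\Phi=\tilde\psi K+s^3\psi-\ell\quad\text{on }(0,\delta/2], \tag{2.11}$$

*so $\Phi\ge0$ near $0$. If $F=F_0+O(s^2)$ and $1-|F|=O(s^{2+\eta})$, then $\int|Y\Phi|<\infty$.*

PROOF: Write $\langle k\rangle=1+|k|$. We have $|F|\le e^{-2c\rho^3}$ for some $c>0$, and $K_k$ is a product of $k^2$ factors $F$ or $\bar F$. By Leibniz's rule,

$$|D^jK_k|\le C_j\sum_{l\le j}(k^2\rho)^le^{-2ck^2\rho^3}\le C_j'\langle k\rangle^js^{-j/2}e^{-ck^2s^3}.$$

The last step uses $(|k|\rho)^le^{-ck^2\rho^3}\le C_l\rho^{-l/2}$ and $\rho\ge s$.

Let $a\in S^{-M}$ and $4d\le\delta$. Let $\phi_k$ be real phases satisfying $|D\phi_k|\ge c\langle k\rangle/d$ and $|D^j\phi_k|\le C_j\langle k\rangle/d$ on $[d,4d]$. Each integration by parts in $\int\theta_daK_ke^{i\phi_k}$ gains a factor $(d/\langle k\rangle)\cdot\langle k\rangle d^{-1/2}=d^{1/2}$. Also $\sum_ke^{-ck^2d^3}\le Cd^{-3/2}$. Summing over any set of such $k$, we get

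$$\sum_k\Big|\int\theta_d\,a\,K_k\,e^{i\phi_k}ds\Big|\le C_Jd^J\qquad\text{for every }J. \tag{2.12}$$

The phases $k\vartheta$ ($k\ne0$) and $(k-1)\vartheta$ ($k\ne1$) give

$$\int\theta_daK=\int\theta_da+O(d^J),\qquad \int\theta_daKe^{-i\vartheta}=\int\theta_daF+O(d^J). \tag{2.13}$$

In particular $\int\theta_dK\le Cd$, and so $\int\theta_d|e|\le Cd$. The finitely many remaining scales meeting $(0,\delta]$ are covered by (2.10). Combining these bounds with (2.10) gives (i), since $\eta<4q$.

For (ii), the bounded part of $U$ is handled by $\int\theta_d|e|\le Cd$. For the other parts, use (2.12) with

$$\phi_k=k\vartheta+\frac j{2(s+r)},\qquad j\in\{0,\pm1\},\quad |k|\ge2.$$

These satisfy $|D\phi_k|\ge(|k|-1)/2s$, and all the required bounds are uniform in $r$.

For (iii), let

$$H(r)=\int e(s)\,b^{(N)}(s+r)\,ds=\sum_k(-\lambda_k)^Nb_k\,\hat e(\lambda_k)\,e^{-\lambda_kr},\qquad \varepsilon=\|H\|.$$

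By (ii) and the exponential decay of $b^{(N)}$, the piece $\theta_de$ contributes at most $Cd$ to this norm. So $\varepsilon<\infty$. For $F=F_R$, each piece tends uniformly to zero by Lemma 2.3(d), and hence $\varepsilon\to0$.

Pair $H(\cdot+r)$ with a finite sum $\sum a_kg_k$ and let $r\to0$. By (2.4),

$$\Big|\sum a_k\lambda_k^N\hat e(\lambda_k)\Big|\le\varepsilon\Big\|\sum a_ke^{-\lambda_ks}\Big\|.$$

So there is $f$ with $\|f\|\le\varepsilon$ and $\hat f(\lambda_k)=\lambda_k^N\hat e(\lambda_k)$ for all $k$. Take $\ell$ to be the $N$-fold integral of $f$ from $0$.

In (iv), formula (2.11) holds because $K_0=1$, $K_1=F$ and $K_{-1}=\bar F$. Under the additional hypotheses, $\arg F-\arg X=O(s^2|\log s|)$. Therefore $|X|-\operatorname{Re}(\bar XF)=O(s^{2+\eta})$, and (2.13) gives

$$\int\theta_d\,s^{-q-3}\big(|X|-\operatorname{Re}(Xe^{i\vartheta})\big)\tilde\psi K\,ds=O(d^\eta).$$

The integrands are nonnegative and the bounds are summable over $d$. The other terms of $Y\Phi$ are integrable by the estimates already obtained. □

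**Lemma 2.6** (i) *$\bar\varphi$ is a strong limit of admissible controls with $\Lambda<\infty$.*

(ii) *$\Lambda$ does not attain its infimum over the admissible controls.*

PROOF: (i) We first approximate $\psi$. Let $\Phi_R$ be the function associated with $(F_R,n_R)$ by Lemma 2.5. For large $R$, (2.11) shows that $\Phi_R\ge0$ on $(0,\delta/2]$. As $R\to\infty$, the difference $\Phi_R-\psi$ tends to zero locally uniformly on $(0,\infty)$ and in $L^1([\delta,\infty),e^{-\lambda_0s}ds)$.

Move $(\Phi_R-\psi)1_{s\ge\delta}$ into $(\delta/2,\delta)$, where $\psi$ has a positive lower bound. By (2.3), the resulting function $\psi_R$ is admissible for large $R$, and $\Lambda(\psi_R)=\Lambda(\Phi_R)<\infty$. By Lemma 2.5(i), $\psi_R\to\psi$ in $L^2$. Since $\Lambda(\psi)=\infty$, Fatou's lemma also gives

$$\Lambda(\Phi_R)\to\infty\qquad(R\to\infty). \tag{2.14}$$

With a smaller $\delta$, the same argument approximates any admissible control that agrees with $\psi$ near $0$. It remains to approximate $\bar\varphi$ by such controls. Extend functions by zero to $s<0$. For $0<a<1$ and small $d>0$, consider

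$$a\psi+(1-a)\big[\bar\varphi(\cdot-d)+\psi-\psi(\cdot-d)\big].$$

This function is $\sim\psi$ and equals $\psi$ on $(0,d)$. The difference $\psi-\psi(\cdot-d)$ is nonnegative on $(0,\delta)$. Its part on $[\delta,\infty)$ tends to zero in $L^2$ as $d\to0$, and so does the part of $\bar\varphi(\cdot-d)$ on $[T,\infty)$.

Move these two parts into $(\delta/2,\delta)$, where $a\psi$ dominates them for small $d$. We obtain admissible controls, equal to $\psi$ near $0$, that converge to $a\psi+(1-a)\bar\varphi$. Now let $a\to0$.

(ii) For fixed $R$, consider the null pair with

$$F=2F_1-F_R+MF_*.$$

By Lemma 2.3(a),(c), we have $|2F_1-F_R|=1+O(s^{2+\eta})$. Since $\operatorname{Re}\alpha^{2+\eta}<0$, a large constant $M$ gives $1-|F|\asymp s^{2+\eta}$ near $0$. Also $F-1\in S^1$ and $F=F_0+O(s^2)$. So all of Lemma 2.5 applies on a smaller interval, with $\rho=s$. Let $\Phi$ be the resulting function. We claim that

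$$\Lambda(\Phi)=2\Lambda(\Phi_1)-\Lambda(\Phi_R). \tag{2.15}$$

Indeed, $f=\Phi+\Phi_R-2\Phi_1\sim0$, so $\int Y(s+r)f(s)\,ds=0$ for every $r>0$. The function $f$ is the sum of $Mn_*$, three terms of type $\ell$, and three terms of type $e$. Let $r\to0$.

The first four terms are $O(s^{q+2+\eta})$ near $0$, while $|Y(s+r)|\le Cs^{-q-3}$. So dominated convergence applies to them. For the last three, Lemma 2.5(ii) allows passage to the limit in the dyadic sum. As $Yf$ is integrable, the limit is $\Lambda(f)$. This proves (2.15).

By (2.14) and (2.15), we can choose $R$ so that $\Lambda(\Phi)<0$. Choose $d<T$ with $\Phi\ge0$ on $(0,d)$. Let $\varphi$ be any admissible control with $\Lambda(\varphi)<\infty$. By (2.1), $\varphi$ has a positive lower bound on some set $E\subset(0,d)$ of positive measure, bounded away from $0$.

Move $\Phi1_{s\ge d}$ into $E$, and call the modified function $\Phi^\sharp$. For small $a>0$, the control $(1-a)\varphi+a\Phi^\sharp$ is admissible. Its value of $\Lambda$ is smaller than $\Lambda(\varphi)$, because $\Lambda(\Phi^\sharp)<0\le\Lambda(\varphi)$. □

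PROOF OF THEOREM 2.1: On nonnegative controls, $\Lambda$ is nonnegative, convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous. For $\tau>0$, let $\varphi_\tau$ be the unique admissible minimizer of

$$I_\tau(\varphi)=\tfrac12\|\varphi\|^2+\tau\Lambda(\varphi).$$

Lemma 2.6(i) gives $\Lambda(\varphi_\tau)<\infty$, so $\varphi_\tau\ne\bar\varphi$.

To see that $\varphi_\tau\in\mathcal G$, let $\varphi^m$ minimize

$$I_\tau(\varphi)+m\sum_{k\le m}|\hat\varphi(\lambda_k)-\hat\psi(\lambda_k)|^2$$

over all nonnegative controls. Variations supported away from $s=0$ show that $\varphi^m=(\chi_m-\tau Y)_+$ for some $\chi_m\in\mathcal E$. Thus $\varphi^m\in\mathcal K$ by Lemma 2.2(i).

The minimum values are at most $I_\tau(\varphi_\tau)$. So $(\varphi^m)$ is bounded, and each weak cluster point is admissible and equals $\varphi_\tau$. Lower semicontinuity of $\Lambda$ then gives $\limsup\|\varphi^m\|\le\|\varphi_\tau\|$, so the convergence is strong. Hence $\varphi_\tau\in\mathcal K\cap\mathcal S\subset\mathcal G$.

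Strong convexity gives

$$\|\varphi_\tau-\varphi_{\tau'}\|^2\le(\tau-\tau')\big(\Lambda(\varphi_{\tau'})-\Lambda(\varphi_\tau)\big).$$

Since $\Lambda(\varphi_\tau)$ is locally bounded for $\tau>0$, the curve is continuous there. Lemma 2.6(i) gives $\limsup_{\tau\to0}\|\varphi_\tau\|\le\|\bar\varphi\|$, whence $\|\varphi_\tau-\bar\varphi\|^2\le\|\varphi_\tau\|^2-\|\bar\varphi\|^2\to0$.

If $\varphi_\tau$ stayed bounded along a sequence $\tau\to\infty$, a weak cluster point would minimize $\Lambda$, contrary to Lemma 2.6(ii). Finally, Lemma 2.2(ii) shows that each $\varphi_\tau$ is the positive part of a flux. □

## 3 GEOMETRIC ANALYSIS

Now let $\mathcal H$ be any separable real Hilbert space. After translation by an element of $\mathcal N^\perp$, we may take $\mathcal S=\mathcal N$. We write $\bar\nu=\mathbf P(0;\mathcal N\cap\mathcal C)$ for the optimum. For $\mu\in\mathcal N^\perp$, put

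$$\mathcal C_\mu=\{\nu\in\mathcal N:\mu+\nu\in\mathcal C\},\qquad \sigma(\mu)=\mathbf P(0;\mathcal C_\mu)\ \text{ when }\mathcal C_\mu\ne\emptyset.$$

Apply the two results of [9] quoted in Section 1 to every slice. They show that $\mathbf P(\mathcal N^\perp;\mathcal C)$ is a dense subset of the graph $\{\mu+\sigma(\mu)\}$. Hence $\mathcal G$ is the cluster set of $\sigma$ at $0$:

$$\mathcal G=\{\lim\sigma(\mu_n):\mu_n\to0\}. \tag{3.1}$$

Write $a\preceq b$ if $\langle b-a,a\rangle\ge0$, or equivalently if

$$\|b-a\|^2\le\|b\|^2-\|a\|^2. \tag{3.2}$$

This relation need not be transitive. A *rising arc* is a continuous path $c$, on a compact interval, with $c(s)\preceq c(t)$ whenever $s\le t$. For nonempty $G\subset\mathcal N$, let $\mathcal R(G)$ be the recession cone of its closed convex hull. If $G$ is bounded, then $\mathcal R(G)=\{0\}$.

**Theorem 3.1** *If $\dim\mathcal N^\perp\le1$, then always $\mathcal G=\{\bar\nu\}$. Suppose $\dim\mathcal N^\perp\ge2$, and let $\bar\nu\in G\subset\mathcal N$ be given. There is a closed convex $\mathcal C$ with optimum $\bar\nu$ and with $\mathcal G=G$ if and only if the following three conditions hold.*

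(i) *$G$ is closed, and $\bar\nu\preceq g$ for every $g\in G$.*

(ii) *$\langle g,d\rangle\ge0$ for every $g\in G$ and $d\in\mathcal R(G)$.*

(iii) *If $\dim\mathcal N<\infty$, then every $g\in G$ is the endpoint of a rising arc in $G$ starting at $\bar\nu$.*

PROOF: *Continuity on segments.* Suppose $\mathcal C_\mu\ne\emptyset$. The function $t\mapsto\|\sigma(t\mu)\|^2$ is finite and convex on $[0,1]$, hence upper semicontinuous. If $t_n\to t$, every weak cluster point of $\sigma(t_n\mu)$ lies in $\mathcal C_{t\mu}$, and $\limsup\|\sigma(t_n\mu)\|\le\|\sigma(t\mu)\|$. So $\sigma(t_n\mu)\to\sigma(t\mu)$ strongly. With (3.1), this settles the case $\dim\mathcal N^\perp\le1$.

*Necessity.* Condition (i) holds because $\mathcal G$ is a closed subset of $\mathcal C_0$. Any $d\in\mathcal R(\mathcal G)$ is a recession direction of $\mathcal C$, and hence of every nonempty slice. So $\langle\sigma(\mu),d\rangle\ge0$, and (ii) follows from (3.1).

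For (iii), let $\sigma(\mu_n)\to g\ne\bar\nu$. For $\|\bar\nu\|^2\le r<\|g\|^2$ and large $n$, let $t_n(r)$ be the first $t\in[0,1]$ with $\|\sigma(t\mu_n)\|^2=r$. Put $t_n(\|g\|^2)=1$. These numbers increase with $r$. Since $\dim\mathcal N<\infty$, we may pass to a subsequence along which

$$\sigma(t_n(r)\mu_n)\to c(r)\in\mathcal G$$

for a countable dense set of $r$ that includes the endpoints.

Given $r<r'$ in this set, let $a_n=t_n(r)/t_n(r')$. Since $c(r')\in\mathcal C_0$, convexity gives

$$a_n\,\sigma(t_n(r')\mu_n)+(1-a_n)\,c(r')\in\mathcal C_{t_n(r)\mu_n}.$$

These points converge to $c(r')$, so the nearest point inequality gives $c(r)\preceq c(r')$. By (3.2), $\|c(r')-c(r)\|^2\le r'-r$. Thus $c$ extends to a rising arc in $\mathcal G$ from $\bar\nu$ to $g$.

*Sufficiency: choice of arcs.* Write $\mathcal R=\mathcal R(G)$, and let

$$\mathcal R^*=\{a\in\mathcal N:\langle a,d\rangle\ge0\text{ for all }d\in\mathcal R\}.$$

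We first find rising arcs $c_n$, starting at $\bar\nu$, with two properties:

(A) they lie in $\mathcal R^*$ and within distance $1$ of $\operatorname{conv}G$;

(B) the set of subsequential limits of sequences $c_n(t_n)$ is exactly $G$.

Choose a sequence $g^n\in G$ whose set of cluster points is $G$. If $\dim\mathcal N<\infty$, take the arcs ending at $g^n$ provided by (iii).

Suppose $\dim\mathcal N=\infty$, and let $\mathcal R_1$ be the closed convex cone generated by $\mathcal R$ and $\bar\nu$. By (ii), $\mathcal R^*$ contains $\overline{\operatorname{conv}}\,G$, and hence contains $\mathcal R$. Therefore $\mathcal R_1\subset\mathcal R_1^*$. By Moreau's decomposition, every unit vector is a difference of two elements of $\mathcal R_1^*$ of norm at most $1$.

Apply this to a unit vector orthogonal to

$$V_n=\operatorname{span}\{\bar\nu,g^1,\dots,g^n,e_1,\dots,e_{n-1}\}.$$

We obtain, inductively, $e_n\in\mathcal R_1^*$ with $\|e_n\|\le1$ and $\operatorname{dist}(e_n,V_n)\ge\frac12$.

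If $g^n=\bar\nu$, let $c_n$ be constant. Otherwise write $g^n=\bar\nu+L_nv_n$, with $L_n>0$ and $\|v_n\|=1$. For $0\le t\le L_n$ set

$$c_n(t)=\bar\nu+tv_n+p_n(t)e_n,\qquad p_n(t)=k_n\min(1,t,L_n-t),\qquad k_n=\frac{L_n}{4(L_n+\|\bar\nu\|)}.$$

Drop the index $n$ and let $s<t$. We have $p(s)\le ks$ and $|p(t)-p(s)|\le k(t-s)$. Concavity also gives $p(t)-p(s)\ge-2ks(t-s)/L$. Since $\langle v,\bar\nu\rangle\ge0$ and $0\le\langle e,\bar\nu\rangle\le\|\bar\nu\|$,

$$\langle c(t)-c(s),c(s)\rangle\ge s(t-s)\Big(1-2k-k^2-\frac{2k\|\bar\nu\|}L\Big)=s(t-s)\big(\tfrac12-k^2\big)\ge0.$$

So the arcs are rising, and (A) holds.

The distance from $c_n(t)$ to every earlier arc is at least $p_n(t)/2$. Along a convergent subsequence of $c_n(t_n)$ we therefore have $p_n(t_n)\to0$. This forces $\min(t_n,L_n-t_n)\to0$, so the limit lies in $G$. The endpoints $g^n$ supply every point of $G$ as a limit. Thus (B) holds.

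*Sufficiency: construction of $\mathcal C$.* Take a closed disc $\mathbb D$ in a two-dimensional subspace of $\mathcal N^\perp$, with $0$ on its circumference. Choose affine functions $l_n$ with $\min_{\mathbb D}l_n=0$ such that the caps $\mathbb D_n=\mathbb D\cap\{l_n\le1\}$ are disjoint, omit $0$, and shrink to $0$.

Fix $n$ and put $\delta=n^{-2}$. Choose successive points $g_0=\bar\nu,g_1,\dots,g_m$ of the arc $c_n$, ending at its endpoint, with $m\ge1$ and $\|g_i\|^2-\|g_{i-1}\|^2\le\delta$.

The vectors $a$ for which $\langle a,\cdot\rangle$ is bounded below on $G$ are dense in $\mathcal R^*$, by the duality between barrier and recession cones. By (A), we can therefore choose vectors $a_i$ and a number $M>0$ such that

$$2\|g_m\|\,\|a_i-g_i\|\le\delta,\qquad \langle\nu-g_i,a_i\rangle\ge-M\ \text{ for every }\nu\text{ on any of the arcs}.$$

Choose $0<\varepsilon<1$ with $M\varepsilon\le\delta$. On $\mathbb D_n$ define

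$$f=g_i\ \text{ where }\varepsilon^{i+1}<l_n\le\varepsilon^i\quad(0\le i<m),\qquad f=g_m\ \text{ where }l_n\le\varepsilon^m.$$

Do this for every $n$, and put $f=\bar\nu$ on the rest of $\mathbb D$. Let $\mathcal C$ be the closed convex hull of $\{\mu+f(\mu):\mu\in\mathbb D\}$.

Every value $\nu$ of $f$ satisfies $\bar\nu\preceq\nu$. Hence $\sigma=\bar\nu$ wherever $f=\bar\nu$, and in particular at $0$. For the $n$-th cap and $1\le i\le m$, every $\mu+\nu\in\mathcal C$ satisfies

$$\langle\nu-g_{i-1},a_{i-1}\rangle\ge-\delta-M\varepsilon^{1-i}l_n(\mu). \tag{3.3}$$

It suffices to check this affine inequality on the graph of $f$. If $l_n(\mu)>\varepsilon^{i-1}$, the right side is below $-M$. Otherwise $f(\mu)=g_j$ with $j\ge i-1$, and the inequality follows from $g_{i-1}\preceq g_j$.

Now let $\mu$ lie in the $i$-th layer of the cap. Then $l_n(\mu)\le\varepsilon^i$ and $\|\sigma(\mu)\|\le\|g_i\|$. By (3.3), $\langle\sigma(\mu)-g_{i-1},g_{i-1}\rangle\ge-3\delta$. Consequently

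$$\|\sigma(\mu)-g_{i-1}\|^2\le\|g_i\|^2-\|g_{i-1}\|^2+6\delta\le7\delta.$$

By (3.2), every point of $c_n$ is within $\sqrt\delta$ of some $g_{i-1}$. So the Hausdorff distance between $\sigma(\mathbb D_n)$ and the arc $c_n$ is at most $4/n$. A sequence tending to $0$ visits each cap only finitely often. Hence (3.1) and (B) give $\mathcal G=G$. □

## 4 DISCUSSION

Theorem 3.1 shows that two linear conditions suffice for every possible set of false limits, when $\mathcal C$ may be chosen freely. For the positivity constraint, infinitely many conditions are needed. The following fact is analogous to the continuity of classical maximum-entropy inference [1], and its proof is a facial reduction in the sense of [3].

**Proposition 4.1** *If $\mathcal C$ is the positive cone of an $L^2$ space and $\dim\mathcal N^\perp<\infty$, there are no false limits.*

PROOF: We use induction on $\dim\mathcal N^\perp$, over all measure spaces. Let $\chi_n\in\mathcal N^\perp$ with $(\chi_n)_+\to\varphi\in\mathcal S$. If a subsequence of $(\chi_n)$ is bounded, then $\varphi\in\mathbf P(\mathcal N^\perp;\mathcal C)$, so $\varphi$ is optimal.

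Otherwise a subsequence of $\chi_n/\|\chi_n\|$ converges, in norm and a.e., to a nonzero $\chi\le0$ in $\mathcal N^\perp$. Then $\varphi=0$ where $\chi<0$. Every admissible $\varphi'$ has $\langle\chi,\varphi'\rangle=\langle\chi,\varphi\rangle=0$, and so also vanishes there. Restriction to $\{\chi=0\}$ lowers the dimension of $\mathcal N^\perp$, and the induction hypothesis applies. □

EXAMPLE (*i*): The function $u=1-x^2+2(T-t)$ solves (1.1) with the data (1.3) and the control $\psi(s)=2s$. Theorem 2.1 applies with $q=1$, for every $T>0$.

EXAMPLE (*ii*): Take $\omega_0=0$, and let $\omega_T$ be the state produced by $\psi=e^{-\lambda_0s}-e^{-\lambda_1s}$. This control lies in $\mathcal N^\perp$ and is positive for $t<T$. It is therefore optimal both with and without the constraint. Theorem 2.1 still gives false limits of every larger energy. So the existence of a multiplier for the true optimum does not exclude false limits.

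EXAMPLE (*iii*): Let $\dim\mathcal N^\perp\ge2$ and $\bar\nu=0$. If $\mathcal N$ is infinite dimensional, every closed bounded subset of $\mathcal N$ containing $0$ occurs as $\mathcal G$, including sets of two points. If $\mathcal N$ is finite dimensional, $\mathcal G$ is path connected, and the norm has no local minimum on $\mathcal G$ other than $\bar\nu$. It need not be simply connected. A circle through $0$ occurs, since its two semicircles starting at $0$ are rising by the inscribed angle theorem.

Theorem 2.1 is limited to one space dimension, and it exhibits a curve in $\mathcal G$ without describing all of $\mathcal G$. It also leaves open the case $q=0$, which includes transfer between positive steady states. Our pulses need $\eta>0$ for $\int Y\varphi$ to converge, while our bound on their energy needs $\eta<4q$. These requirements become incompatible exactly at $q=0$, and we do not know whether false limits exist there.
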